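\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Optimal global rigidity for random matrices \\ with an external source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $n\times n$ Hermitian matrix model with an external source is the model in which the Pearcey process was discovered. Let $N(x)$ be the number of its eigenvalues that are at most $x$. For every $C^2$ potential of superlinear growth and every sequence of sources of bounded norm, we prove that
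\begin{align*}
\frac{1}{\log n}\,\sup_{x\in\R}\big|N(x)-\E N(x)\big| \longrightarrow \frac{1}{\pi} \qquad \mbox{in probability.}
\end{align*}
Nothing is assumed about the shape of the spectrum, which may have any number of gaps, cusps or other singular points. We obtain the same result for the two-matrix model with $C^2$ potentials of sufficiently fast growth, and a central limit theorem for all but $o(n)$ of the individual eigenvalues. The proof uses no asymptotics of the correlation kernel. It rests on a sharp exponential moment bound that holds in every polynomial ensemble.
\end{abstract}

\noindent
{\small{\sc AMS Subject Classification (2020)}: 60B20, 60G55, 60G70, 60E15.}

\noindent
{\small{\sc Keywords}: Rigidity, External source, Two-matrix model, Polynomial ensembles.}

\subsection*{Introduction and statement of results}

An external source breaks the unitary invariance of a Hermitian matrix model and creates singularities in the spectrum that invariant models do not have. The best known is the cusp, near which the eigenvalues converge to the Pearcey process \cite{BH,BK3}. For non-Gaussian potentials, a Riemann--Hilbert analysis has been carried out in special cases, such as an even polynomial potential with a symmetric two-point source \cite{BDK}, and the related two-matrix model with one even quartic potential \cite{DKM}.

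\medskip We consider the following two distributions on $n\times n$ Hermitian matrices. The potentials do not depend on $n$.
\begin{itemize}
\item[(a)] \emph{The external source model} $\frac{1}{Z_n}e^{-n\Tr(V(M)-A_nM)}dM$. Here $V\in C^2(\R)$, $V(x)/|x|\to+\infty$ as $|x|\to\infty$, and the $A_n$ are arbitrary Hermitian matrices with $\sup_n\|A_n\|<\infty$.
\item[(b)] \emph{The two-matrix model} $\frac{1}{Z_n}e^{-n\Tr(V(M)+W(B)-MB)}dM\,dB$. Here $V\in C^2(\R)$, $W$ is continuous, and $V(x)\geq c_1x^2-C$, $W(x)\geq c_2x^2-C$ for some $c_1,c_2,C>0$ with $c_1c_2>1$.
\end{itemize}
Case (b) includes all non-constant polynomials $V,W$ of even degree with positive leading coefficients that are not both quadratic.

In this paper, we determine the maximum deviation of the eigenvalues in these models to leading order, and we prove a central limit theorem (CLT). Let $x_1<\ldots<x_n$ be the eigenvalues of $M$, let $N(x)=\#\{j:x_j\leq x\}$, and let $\mu(x)=\E N(x)$.

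\begin{theorem}\label{thm:main}
In the models {\rm (a)} and {\rm (b)}, for any $\epsilon>0$ and either choice of sign, we have
\begin{align}
& \lim_{n\to\infty}\PP\left(\frac{1}{\pi}-\epsilon\leq \sup_{x\in\R}\frac{\pm(N(x)-\mu(x))}{\log n}\leq\frac{1}{\pi}+\epsilon\right)=1, \label{rig1}\\
& \lim_{n\to\infty}\PP\left(\frac{1}{\pi}-\epsilon\leq \max_{1\leq j\leq n}\frac{|\mu(x_j)-j|}{\log n}\leq\frac{1}{\pi}+\epsilon\right)=1. \label{rig2}
\end{align}
Moreover, there are sets $J_n\subset\{1,\ldots,n\}$ with $|J_n|/n\to1$ such that, for any choice of $j=j_n\in J_n$,
\begin{align}\label{clt}
\sqrt{2}\,\pi\,\frac{\mu(x_j)-j}{\sqrt{\log n}}\quad\overset{d}{\longrightarrow}\quad\mathcal{N}(0,1)\qquad\mbox{as }n\to\infty.
\end{align}
Finally, consider {\rm (a)} with $V(x)=x^2/2$, and let $F_n$ be the distribution function of the free convolution of the standard semicircle law with the empirical spectral measure of $A_n$. Then
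\begin{align}\label{centering}
\sup_{x\in\R}|\mu(x)-nF_n(x)|\leq C
\end{align}
for an absolute constant $C$, so that $\mu$ can be replaced by $nF_n$ in \eqref{rig1}--\eqref{clt}.
\end{theorem}

\begin{remark}
The sources may have $n$ distinct eigenvalues, and their spectral measures need not converge. For non-Gaussian potentials we measure the deviations from the exact mean $\mu$, and we do not compare $\mu$ with a limiting distribution.
\end{remark}

Optimal global rigidity, with matching constants in the upper and lower bounds, was first obtained for circular ensembles \cite{ABB,CMN}. Claeys, Fahs, Lambert and Webb \cite{CFLW} proved the analogues of \eqref{rig1}--\eqref{rig2}, centered at the equilibrium measure, for $A_n=0$ and one-cut regular analytic $V$; see \cite{LY} for the Laguerre ensemble. Bourgade, Lopatto and Zeitouni \cite{BLZ} treated the bulk of Wigner matrices and of one-cut analytic $\beta$-ensembles. For deformed matrices with independent entries, which include the Gaussian case of (a), rigidity up to factors $n^\epsilon$ is known near cusps \cite{EKS}, and mesoscopic CLTs are proved in \cite{LSX}. The CLT \eqref{clt} for the GUE is due to Gustavsson \cite{Gus}. To our knowledge, even an upper bound of order $\log n$ is new for general potentials and sources.

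Our starting point is the work of Charlier \cite{Ch}, who obtained global rigidity upper bounds for the Pearcey process. He inserted the exponential moment asymptotics of \cite{DXZ}, which require a $3\times3$ Riemann--Hilbert analysis, into a general theorem of Charlier and Claeys \cite{ChCl}. (His constant for the points is $\sqrt2/\pi$, because he counts in intervals $[-x,x]$, and this doubles the variance. His conjecture on the infinite process is not addressed here.) The same scheme is applied in \cite{ChCl} to the Airy, Bessel, Wright's generalized Bessel and Meijer-$G$ processes, each time with model-specific asymptotics as input. All these processes are limits of polynomial ensembles, and we show that this structure alone forces an exponential moment bound.

\medskip A \emph{polynomial ensemble} \cite{KS} is a probability measure on $\R^n$ of the form
\begin{align}\label{PE}
\frac{1}{Z}\,\Delta(x)\det\big[f_l(x_j)\big]_{j,l=1}^n\prod_{j=1}^n d\nu(x_j),\qquad \Delta(x)=\prod_{j<l}(x_l-x_j).
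\end{align}
Here $\nu$ is a $\sigma$-finite measure on $\R$, possibly discrete, and the $f_l$ are real functions with $(1+|x|)^{n-1}f_l\in L^1(\nu)$. For $z,w$ in the upper half-plane $\HH$, define
\begin{align*}
G(z)=\sum_{j=1}^n\frac{1}{z-x_j},\qquad Y(z)=\sum_{j=1}^n\arg(z-x_j),\qquad v(z,w)=\log\frac{|z-\bar w|^2}{4\im z\,\im w},
\end{align*}
with arguments in $(0,\pi)$. Note that $n-Y/\pi$ is the bounded harmonic extension of $N$ to $\HH$.

\begin{theorem}\label{thm:PE}
In every polynomial ensemble, for all $z,w\in\HH$ and $t\in\R$, we have
\begin{align}
& \E|G(z)-\E G(z)|^2\leq\frac{1}{4(\im z)^2}, \label{var}\\
& \E\big[e^{t(\Theta-\E\Theta)}\big]\leq e^{\frac{t^2}{2}v(z,w)},\qquad\mbox{where }\Theta=Y(z)-Y(w). \label{expmom}
\end{align}
\end{theorem}

Neither the constant $\frac14$ nor the constant $\frac12$ can be lowered, see Remark \ref{rem:sharp}. Theorem \ref{thm:PE} gives logarithmic rigidity as soon as the mean density is polynomially bounded.

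\begin{corollary}\label{cor:PE}
Consider a sequence of polynomial ensembles with $n\to\infty$ points, and let $R,\theta\geq1$ be fixed. Assume that the expected number of points outside $[-R,R]$, and the expected number in any interval of length $n^{-\theta}$, are at most $R$. Then, for any $\epsilon>0$,
\begin{align*}
\lim_{n\to\infty}\PP\left(\sup_{x\in\R}\frac{|N(x)-\mu(x)|}{\log n}\leq\frac{\sqrt{2\theta}}{\pi}+\epsilon\right)=1.
\end{align*}
\end{corollary}

For example, this applies with $\theta=1$ to all polynomial ensembles on $\frac1n\mathbb{Z}\cap[-R,R]$, whatever the functions $f_l$. To identify the exact constant, we add a one-sided bound on second derivatives.

\begin{theorem}\label{thm:general}
Consider a sequence of polynomial ensembles with $n\to\infty$ points, and let $\kappa,R\geq1$ be fixed. Assume that the following holds for all large $n$.
\begin{enumerate}
\item[(i)] The ensemble has a Lebesgue density proportional to $\Delta(x)^2e^{-U(x)}$, where $U\in C^2(\R^n)$ has bounded second derivatives and $\liminf_{|x|\to\infty}U(x)/|x|>0$. No uniformity in $n$ is required here.
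\item[(ii)] The Hessian of $U$ satisfies $U''\leq\kappa nI$ on $\R^n$.
\item[(iii)] The expected number of points outside $[-R,R]$ is at most $\frac12$.
\end{enumerate}
Then \eqref{rig1}, \eqref{rig2} and \eqref{clt} hold.
\end{theorem}

The source is invisible in (ii), because it contributes a concave function to $U$. The idea of the proof is as follows. Integration by parts and (ii) give a lower bound for the variance of $G(z)$. At most locations and scales, this lower bound almost coincides with the upper bound \eqref{var}, and this forces the fluctuations to be those of the GUE. The remaining locations and scales can be counted by means of a harmonic function that is almost positive. The constant in \eqref{expmom} is then just good enough for our union bound to show that they do not increase the maximum.

\medskip Several ingredients come from earlier work. The identity \eqref{fay} below is a form of the determinantal formula for ratios of characteristic polynomials of Akemann, Strahov and W\"urfel \cite[Theorem 2.3]{ASW}, which builds on \cite{BOS}. We use it as a source of inequalities. Other general bounds are known for orthogonal polynomial ensembles \cite{BD}, and on the global scale for polynomial ensembles with suitable recurrence coefficients \cite{Hardy,DFK}. Our integration by parts is a loop equation \cite{Joh98}, used in the spirit of Stein's method \cite{LLW}. For the lower bound we pass to the harmonic extension, as in \cite{CFLW}, and apply the multiscale second moment method, as in \cite{ABB}. The proof of \eqref{centering} uses characteristics, as in \cite{HL}.

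\subsection*{Proofs for general polynomial ensembles}

If $f$ is a bounded real function, then the measure \eqref{PE} tilted by $e^{\sum_jf(x_j)}$ is again a polynomial ensemble, with $f_l$ replaced by $e^ff_l$. We use this fact repeatedly.

\begin{proof}[Proof of \eqref{var}]
Let $\rho(x)=|z-x|^{-1}|w-x|^{-1}$, and for $a,b\in\mathbb{C}$ set
\begin{align*}
[a,b]=(b-a)\,\E\prod_{j=1}^n(a-x_j)(b-x_j)\rho(x_j).
\end{align*}
We have $\Delta(x)(b-a)\prod_j(a-x_j)(b-x_j)=\Delta(x_1,\ldots,x_n,a,b)$. By Andr\'eief's identity, $[a,b]$ is therefore a constant multiple of the determinant of size $n+2$ whose rows are
\begin{align*}
\Big(\int x^pf_l\,\rho\,d\nu\Big)_{p=0}^{n+1}\quad(l=1,\ldots,n),\qquad (a^p)_{p=0}^{n+1},\qquad(b^p)_{p=0}^{n+1}.
\end{align*}
The first $n$ rows do not depend on $a,b$. Hence the three-term Pl\"ucker relation gives $[z,\bar z][w,\bar w]-[z,w][\bar z,\bar w]+[z,\bar w][\bar z,w]=0$. With $X=\sum_j\log|\frac{z-x_j}{w-x_j}|$, this reads
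\begin{align}\label{fay}
|z-\bar w|^2\,\big|\E e^{i\Theta}\big|^2=4\im z\,\im w\;\E e^{X}\,\E e^{-X}+|z-w|^2\,\big|\E e^{i(Y(z)+Y(w))}\big|^2.
\end{align}
Dropping the last term and using Jensen's inequality, we get
\begin{align}\label{basic}
\big|\E e^{i\Theta}\big|^2\geq e^{-v(z,w)}\,\E e^X\,\E e^{-X}\geq e^{-v(z,w)}.
\end{align}
Now let $w=z+\epsilon$ with $\epsilon\to0$ real. Then $X+i\Theta=-\epsilon G(z)+\bigO(\epsilon^2)$ uniformly in the configuration. The terms of order $\epsilon^2$ in the first inequality of \eqref{basic} give $-\Var\im G(z)\geq-\frac{1}{4(\im z)^2}+\Var\re G(z)$, which is \eqref{var}.
\end{proof}

\begin{proof}[Proof of \eqref{expmom}]
The function $\phi(t)=\E e^{t\Theta}$ is entire. Applying \eqref{basic} to the ensemble tilted by $e^{t\Theta}$, we find
\begin{align}\label{edge}
|\phi(t\pm i)|\geq e^{-v(z,w)/2}\phi(t),\qquad t\in\R.
\end{align}
We claim that $\phi$ has no zeros in the strip $|\im t|\leq1$. Move $w$ to $z$ along a segment. Then $\Theta$ varies continuously in $L^\infty$. If $\Theta^*$ denotes its essential supremum, $\PP(\Theta>\Theta^*-\frac18)$ is therefore bounded away from $0$ along the segment, by compactness. So, as $t\to+\infty$, the tilted probability of $\{\Theta>\Theta^*-\frac14\}$ tends to $1$ uniformly. The same holds at the essential infimum as $t\to-\infty$. Hence there is $t_0$ such that, along the whole segment,
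\begin{align}\label{far}
|\phi(t+is)|\geq\tfrac12\phi(t)\qquad\mbox{for real }|t|\geq t_0,\ |s|\leq1.
\end{align}
By \eqref{edge}, \eqref{far} and the argument principle, the number of zeros in the strip is constant along the segment. It is $0$ at $w=z$, and the claim follows.

Thus $\Lambda=\log\phi$ is analytic on the closed strip and real on $\R$. By \eqref{far} and compactness, $|\phi(t+is)|/\phi(t)$ is bounded away from $0$ on the strip. Since $\Theta$ is bounded, $\Lambda''$ is bounded there. By \eqref{edge}, for $t\in\R$,
\begin{align}\label{avg}
\int_{-1/2}^{1/2}\int_{-1/2}^{1/2}\Lambda''(t+is+is')\,ds\,ds'=2\Lambda(t)-\Lambda(t+i)-\Lambda(t-i)\leq v(z,w).
\end{align}
If $\Phi$ is analytic on $|\im t|\leq\frac12$ and has a bounded derivative, then integrating $\pi^2\Phi(t+a)/\sinh^2(\pi a)$ over the lines $\im a=\pm\frac12$ and taking the residue at $a=0$ gives
\begin{align*}
\Phi'(t)=\int_\R\frac{\pi}{2\cosh^2(\pi a)}\int_{-1/2}^{1/2}\Phi'(t+a+is)\,ds\,da,\qquad t\in\R.
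\end{align*}
The weight in this formula is a probability density. Applying the formula twice, we see that $\Lambda''(t)$ is an average of real translates of the left-hand side of \eqref{avg}. Hence $\Lambda''\leq v(z,w)$ on $\R$, which implies \eqref{expmom}.
\end{proof}

\begin{remark}\label{rem:sharp}
Equality holds in \eqref{var} for $n=1$, $z=i$ and $x_1$ uniform on $\{\pm1\}$. Almost extremal ensembles for \eqref{expmom} are obtained by freezing the absolute values of the points. For $0<a_1<\ldots<a_n$, the law of the points $\pm a_j$, with signs weighted by $|\Delta|$, is of the form \eqref{PE} with $f_l=1_{\{a_l\}}+(-1)^{l-1}1_{\{-a_l\}}$. The ensemble $|\Delta(x)|\prod_j(1+x_j^2)^{-(n+1)/2}dx$ is a mixture of such laws. For $z=i\eta$ and $w=i$, the variable $\Theta$ has mean zero under each of them, by symmetry. This ensemble is the Cayley transform of the circular orthogonal ensemble, so $\Theta$ converges in distribution to $\mathcal{N}(0,v(z,w))$ by the CLT of \cite{Joh88}. By Fatou's lemma, the supremum of $\Var\Theta$ over all polynomial ensembles equals $v(z,w)$.
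\end{remark}

From now on, $\mu$ also denotes the mean measure of the points, and we write
\begin{align*}
u(x)=\pi(N(x)-\mu(x)),\quad x\in\R,\qquad\qquad u(z)=\E Y(z)-Y(z),\quad z\in\HH.
\end{align*}
The second function is the Poisson integral of the first. By \eqref{expmom},
\begin{align}\label{tail}
\PP(|u(z)-u(w)|>s)\leq2e^{-s^2/(2v(z,w))},\qquad s>0.
\end{align}
If $\mu(\R\setminus[-R,R])\leq R$, then also
\begin{align}\label{top}
\E|u(i)|\leq C(R).
\end{align}
Indeed, let $\varphi\in C_c^\infty(\R)$ agree with $\arg(i-x)$ on $[-R,R]$. The Helffer--Sj\"ostrand formula writes $\sum_j\varphi(x_j)$ as an area integral of $G(z)$ against a compactly supported function which is $\bigO(|\im z|)$. Its variance is thus bounded, by \eqref{var}. The difference $Y(i)-\sum_j\varphi(x_j)$ is bounded in $L^1$, and \eqref{top} follows.

\begin{lemma}\label{lem:real}
Let $\|u\|=\sup_\R|u|$. For $x\in\R$, $s>0$ and $T\geq1$, put $z^\pm=x\pm s+is/T$. Then
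\begin{align*}
\pm u(x)\leq\pm u(z^\pm)+\pi\mu([x-2s,x+2s])+2\|u\|/T.
\end{align*}
\end{lemma}

\begin{proof}
Since $N$ is nondecreasing, $u(y)\geq u(x)-\pi\mu([x,x+2s])$ for $y\in[x,x+2s]$. The rest of $\R$ has harmonic measure at most $1/T$ from $z^+$, and there $u(y)\geq u(x)-2\|u\|$. The other sign is symmetric.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:PE}]
Let $\Gamma$ consist of $\pm R$ and of those quantiles $\inf\{x:\mu(x)\geq j\}$, $1\leq j\leq n$, that lie in $[-R,R]$. By monotonicity, $\|u\|\leq\max_\Gamma|u|+C(R)$. Apply Lemma \ref{lem:real} at each point of $\Gamma$ with $s=n^{-\theta}$ and $T=\log n$. This gives $(1-o(1))\|u\|\leq\max_z|u(z)|+C(R)$, where $z$ ranges over at most $2n+4$ points, all with $v(z,i)\leq(\theta+o(1))\log n$. The result follows from \eqref{tail}, \eqref{top} and a union bound.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:general}}

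In this section, the positive constants $c,C$ depend only on $\kappa$ and $R$. For $z=x+i\eta\in\HH$, define
\begin{align*}
g=\E G,\qquad m=-\im g,\qquad k(z)=\eta\,m(z)=\int\frac{\eta^2\,d\mu(y)}{|z-y|^2},\qquad q(z)=\eta^2\big(\kappa n-2\re g'(z)\big).
\end{align*}
The quantity $k(z)$ is a smoothed mean number of points within distance $\eta$ of $x$. It increases continuously from $0$ to $n$ with $\eta$. By Harnack's inequality for $m$, it changes by a bounded factor over a bounded hyperbolic distance. We denote divided differences by $\psi[x,y]=\frac{\psi(x)-\psi(y)}{x-y}$, with $\psi[x,x]=\psi'(x)$.

\begin{lemma}\label{lem:key}
Consider a polynomial ensemble that satisfies {\rm (i)} and $U''\leq\kappa nI+\mathrm{diag}(b(x_1),\ldots,b(x_n))$, where $b\geq0$ is bounded. For each $z\in\HH$ there is a centered random variable $\cE_z$ such that
\begin{align}\label{stein}
\E\Big[\cE_z\sum_jf(x_j)\Big]=-\E\sum_j\frac{f'(x_j)}{z-x_j}
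\end{align}
for all $f\in C^1(\R)$ with $f,f'$ bounded, and
\begin{align}\label{key}
\max\Big\{|g'|^2,\ \E\big|2i\,m\,(G-g)+\cE_z\big|^2\Big\}\leq\frac{kq+\frac14}{\eta^4}+\E\sum_j\frac{b(x_j)}{|z-x_j|^2},
\end{align}
where all functions are evaluated at $z$.
\end{lemma}

\begin{proof}
For a smooth function $\psi$ that is bounded together with its derivatives, let
\begin{align*}
\partial_\psi=\sum_j\psi(x_j)\partial_j,\qquad\cE(\psi)=\sum_{j,l}\psi[x_j,x_l]-\partial_\psi U.
\end{align*}
Integration by parts gives $\E[\cE(\psi)F]=-\E[\partial_\psi F]$ whenever $F\in C^1(\R^n)$ and its gradient grow at most polynomially. There are no boundary terms, by (i). In particular $\E\cE(\psi)=0$. Take $\psi(y)=\frac{1}{z-y}$ and $\cE_z=\cE(\psi)$. This gives \eqref{stein}. Direct differentiation shows that
\begin{align*}
\partial_\psi\cE(\bar\psi)=\cE(\psi\bar\psi')-\sum_{j,l}|\psi[x_j,x_l]|^2-\sum_{j,l}\psi(x_j)\bar\psi(x_l)\,\partial_j\partial_lU.
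\end{align*}
Since $\psi[x,y]=\psi(x)\psi(y)$, the first double sum is the square of $\sum_j|\psi(x_j)|^2=-\im G(z)/\eta$. This last variable has mean $a:=m/\eta=k/\eta^2$, and by \eqref{var} its variance is at most $\frac{1}{4\eta^4}$. If $\beta$ denotes the last term in \eqref{key}, we obtain
\begin{align}\label{fisher}
\E|\cE_z|^2=-\E[\partial_\psi\cE(\bar\psi)]\leq a^2+\frac{1}{4\eta^4}+\kappa na+\beta.
\end{align}
By \eqref{stein} and partial fractions,
\begin{align*}
\E\big[\cE_z\,\overline{G(z)}\big]=-\E\sum_j\frac{1}{(z-x_j)(\bar z-x_j)^2}=\frac{a+\overline{g'}}{2i\eta}.
\end{align*}
So the variable $\Xi=2i\,m\,(G-g)$ satisfies $\E[\cE_z\overline{\Xi}]=-a(a+\overline{g'})$, while $\E|\Xi|^2\leq a^2$ by \eqref{var}. The Cauchy--Schwarz inequality gives $|a+g'|^2\leq\E|\cE_z|^2$. Expanding the squares, we see that both $|g'|^2$ and $\E|\Xi+\cE_z|^2$ are at most $\E|\cE_z|^2-a^2-2a\re g'$. Together with \eqref{fisher}, this is \eqref{key}.
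\end{proof}

\begin{lemma}\label{lem:growth}
We have $q\geq-1$ on $\HH$. For $|x|\leq R$ and $0<\eta\leq\eta'\leq1$,
\begin{align}\label{growth}
cn\eta^2\leq k(x+i\eta)\leq1+C\frac{\eta}{\eta'}\,k(x+i\eta').
\end{align}
In particular, $k(x+i\eta)\leq1+Cn\eta$.
\end{lemma}

\begin{proof}
By \eqref{key} with $b=0$, we have $q\geq-\frac{1}{4k}$. Since $\eta^2|g'|\leq k$, we also have $q\geq-2k$. Hence $q\geq-1$. The lower bound in \eqref{growth} follows from (iii). Finally, $\eta\partial_\eta k=k-\eta^2\re g'$, so the function $\tilde k=k+\frac12\kappa n\eta^2-1$ satisfies $\eta\partial_\eta\tilde k=\tilde k+1+\frac q2\geq\tilde k$. Thus $\tilde k/\eta$ is nondecreasing in $\eta$. Combined with the lower bound at height $\eta'$, this gives the upper bound.
\end{proof}

Fix $\tau\in(0,\frac1{10})$ and let $\lambda=n^\tau$. All statements below are for $n$ large, depending on $\tau$. Let $S=\{x+i\eta:|x|\leq R,\ 0<\eta\leq1\}$. A point $z\in S$ with $k(z)\geq\lambda^2$ is called
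\begin{align*}
\mbox{\emph{regular} if }\ q(z)\leq k(z)/\lambda,\qquad\mbox{\emph{singular} if }\ q(z)\geq k(z)/\lambda.
\end{align*}
In both cases $\im z\geq1/n$, by Lemma \ref{lem:growth}. At a regular point, \eqref{key} gives
\begin{align}\label{slow}
|g'(z)|\leq\sqrt{2/\lambda}\;m(z)/\eta.
\end{align}
The next result says that the fluctuations in a regular region are those of the GUE.

\begin{proposition}\label{prop:gauss}
Let $\cD=\{x+i\eta:x\in I,\ \eta_1\leq\eta\leq\eta_2\}$ consist of regular points, where $I$ is a point or an interval of length at most $\eta_2$. Then $\sup_\cD m=(1+o(1))\inf_\cD m$. Moreover, for points $z_l\in\cD$ and real $t_l$ with $\sum t_l=0$ and $\sum|t_l|\leq10$,
\begin{align}\label{laplace}
\log\E\exp\Big(\sum_lt_lu(z_l)\Big)=-\frac14\sum_{l,l'}t_lt_{l'}\log|z_l-\bar z_{l'}|+o(1).
\end{align}
The error terms are uniform in $\cD$, $z_l$ and $t_l$.
\end{proposition}

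\begin{proof}
Put $L=\log n$ and $\varepsilon=L/\sqrt\lambda$. Fix $z_0\in\cD$ and let $m_*=m(z_0)$. Any two points of $\cD$ are joined inside $\cD$ by a path with $\int|d\zeta|/\im\zeta\leq3L$. By \eqref{slow}, $g=g(z_0)+\bigO(\varepsilon m_*)$ on $\cD$, which proves the first claim.

Join $z_0$ to each $z_l$ by such a path, and let $d\alpha$ be the sum of the complex measures $t_l\,d\zeta$ on these paths. Then $\int|d\alpha|/\im\zeta\leq CL$ and
\begin{align*}
F:=\sum_lt_lY(z_l)=\im\int G\,d\alpha=\sum_jf(x_j),\qquad f(y)=\im\int\frac{d\alpha(\zeta)}{\zeta-y}.
\end{align*}
For $|s|\leq1$, a subscript $s$ refers to the ensemble tilted by $e^{sF}$. By \eqref{var}, $\Var_sF\leq CL^2$. Since $\partial_sg_s=\Cov_s(G,F)$, we get $|g_s-g|\leq CL/\eta$ on $\HH$, and then $|g_s'-g'|\leq CL/\eta^2$ by Cauchy's estimate. As $k\geq\lambda^2$ on $\cD$, it follows that on $\cD$
\begin{align}\label{tilted}
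g_s=g(z_0)+\bigO(\varepsilon m_*),\qquad|g_s'|\leq C\varepsilon m_*/\eta,\qquad k_s\leq2k,\qquad q_s\leq2k/\lambda.
\end{align}
Lemma \ref{lem:key} applies to the tilted ensemble with $b=|f''|$. We have
\begin{align*}
\E_s\sum_j|f''(x_j)|\leq2\int\E_s\sum_j\frac{1}{|\zeta-x_j|^2}\,\frac{|d\alpha(\zeta)|}{\im\zeta}=2\int\frac{m_s(\zeta)^2}{k_s(\zeta)}\,\frac{|d\alpha(\zeta)|}{\im\zeta}\leq\frac{CLm_*^2}{\lambda^2}.
\end{align*}
So at $\zeta\in\cD$, the right-hand side of \eqref{key} is at most $Cm_*^2/(\lambda(\im\zeta)^2)$. In other words, $G(\zeta)-g_s(\zeta)$ differs from $-\cE_\zeta/(2i\,m_s(\zeta))$ by at most $C/(\sqrt\lambda\im\zeta)$ in $L^2$. By \eqref{stein},
\begin{align}\label{cov}
\Cov_s(G(\zeta),F)=\frac{1}{2i\,m_s(\zeta)}\,\E_s\sum_j\frac{f'(x_j)}{\zeta-x_j}+\bigO\Big(\frac{\varepsilon}{\im\zeta}\Big).
\end{align}
Now $f'(y)=-\sum_lt_l\im\frac{1}{z_l-y}$. With $g_s(\bar z)=\overline{g_s(z)}$, the expectation in \eqref{cov} is therefore
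\begin{align*}
\frac{1}{2i}\sum_lt_l\big(g_s[\zeta,z_l]-g_s[\zeta,\bar z_l]\big)=m_*\sum_l\frac{t_l}{\zeta-\bar z_l}+\bigO\Big(\frac{\varepsilon m_*}{\im\zeta}\Big).
\end{align*}
Here we used the second estimate in \eqref{tilted} for the terms $g_s[\zeta,z_l]$ with $|\zeta-z_l|\leq\frac12\im\zeta$, and the first estimate for all other terms. Integrating \eqref{cov} against $d\alpha$ and taking imaginary parts, we find
\begin{align*}
\Var_sF=-\frac12\sum_{l,l'}t_lt_{l'}\log|z_l-\bar z_{l'}|+\bigO(\varepsilon L).
\end{align*}
Since $\Var_sF=\partial_s^2\log\E e^{s(F-\E F)}$ and $\sum_lt_lu(z_l)=\E F-F$, two integrations in $s$ give \eqref{laplace}.
\end{proof}

We now count the singular points. Consider the squares $Q=\{x+i\eta:lr\leq x<(l+1)r,\ r\leq\eta<2r\}$, where $l\in\mathbb{Z}$ and $r\in\{1,\frac12,\frac14,\ldots\}$. We say that $Q$ is \emph{marked} if it contains a singular point or a point of $S$ of height $1$. In each marked square we choose one such point $z_Q$, and we set $k_Q=k(z_Q)\geq\lambda^2$.

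\begin{lemma}\label{lem:count}
For each $r$, the sum of $k_Q$ over the marked squares of side $r$ is at most $2\lambda^2nr$.
\end{lemma}

\begin{proof}
The case $r=1$ is clear, because $k\leq n$. Call a finite set of points an $\eta$-\emph{family} if their heights are in $[\eta,2\eta]$, their real parts are at least $\eta$ apart, and $q\geq\lambda$ at each of them. Define its \emph{mass} as $\eta^{-1}\sum q(z_l)$. For $r<1$, the points $z_Q$ split into two $r$-families, and $k_Q\leq\lambda q(z_Q)$. So it suffices to show that each of these has mass at most $\lambda n$.

Let $\{z_l\}$ be an $\eta$-family, and put $T=\sqrt\lambda$ and $y=T\eta$. By Lemma \ref{lem:growth}, the bounded harmonic function $H=\kappa n-2\re g'+4\eta^{-2}$ is nonnegative on $\{\im z\geq\eta/2\}$. It is the Poisson integral of its values on the boundary of this half-plane. Partition $\R$ into intervals $J$ of length $y$, with centers $x_J$, and let $w_J=x_J+iy$. For all $t\in\R$,
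\begin{align*}
\sum_{\re z_l\in J}\frac{\eta^2}{\eta^2+(\re z_l-t)^2}\leq\frac{Cy^2}{y^2+(x_J-t)^2}.
\end{align*}
Comparing Poisson kernels, we get $\sum_{\re z_l\in J}\eta H(z_l)\leq CyH(w_J)$, and hence
\begin{align*}
\sum_{\re z_l\in J}q(z_l)\leq C_0\Big(\frac{q(w_J)}{T}+4T\Big)
\end{align*}
with an absolute constant $C_0$. If the sum is not empty, it is at least $T^2\geq8C_0T$. It is then at most $2C_0q(w_J)/T$, and in particular $q(w_J)\geq\lambda$. The corresponding points $w_J$ thus form a $y$-family, and the old mass is at most $2C_0$ times the new one.

Start from $\eta=r\geq\frac{1}{2n}$ and repeat this step until the height $y$ lies in $[1,T]$. This takes at most $3/\tau$ steps. The final family has its real parts in $[-R-y,R+y]$, so it has at most $C$ points. Since $|g'|\leq n$ at heights at least $1$, its mass is at most $CTn$. The initial mass is therefore at most $(2C_0)^{3/\tau}CTn\leq\lambda n$.
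\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{rig1}]
The function $\mu$ is continuous and strictly increasing. For $1\leq j\leq n-1$, let $\gamma_j=\mu^{-1}(j)\in[-R,R]$. By \eqref{growth}, we can define $\eta_j<\eta_j'<1$ by
\begin{align*}
k(\gamma_j+i\eta_j)=2,\qquad k(\gamma_j+i\eta_j')=\lambda^2,
\end{align*}
and we have $\eta_j'/\eta_j\leq C\lambda^2$. Let $z_j^\pm=\gamma_j\pm\eta_j+i\eta_j/\log n$. Since $\mu([\gamma_j-2\eta_j,\gamma_j+2\eta_j])\leq10$, Lemma \ref{lem:real} gives
\begin{align}\label{sandwich}
\pm u(\gamma_j)\leq\pm u(z_j^\pm)+10\pi+2\|u\|/\log n.
\end{align}
By monotonicity, $\|u\|\leq\max_j|u(\gamma_j)|+\pi$. It remains to bound $\max_{j,\pm}|u(z_j^\pm)|$.

Let $z_j'=\gamma_j+i\eta_j'$. Let $z_j''$ be the lowest singular point on the segment from $z_j'$ to $\gamma_j+i$, and put $z_j''=\gamma_j+i$ if there is none. Then $z_j''$ lies in a marked square $Q_j$. Either $z_j''=z_j'$, or the segment $[z_j',z_j'']$ consists of regular points. Set $\xi_j=u(z_j')-u(z_j'')$. In both cases, Proposition \ref{prop:gauss} gives, for $|t|\leq2$,
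\begin{align}\label{xi}
\log\E e^{t\xi_j}=\frac{t^2}{4}v(z_j',z_j'')+o(1),\qquad v(z_j',z_j'')=\log\frac{k(z_j'')}{\lambda^2}+\bigO(1).
\end{align}
Set also $\chi_Q=u(z_Q)-u(i)$. Then
\begin{align*}
u(z_j^\pm)=\xi_j+\chi_{Q_j}+\big(u(z_j^\pm)-u(z_j')\big)+\big(u(z_j'')-u(z_{Q_j})\big)+u(i).
\end{align*}
We have $v(z_j^\pm,z_j')\leq3\tau\log n$ and $v(z_j'',z_{Q_j})\leq C$. By \eqref{tail}, \eqref{top} and a union bound, with probability $1-o(1)$ the last three terms have total size at most $4\sqrt\tau\log n$ for all $j$.

Sort the marked squares into $\bigO(\log^2n)$ classes, according to their side $r$ and to the power of two $K$ with $K\leq k_Q<2K$. Consider a class with $h$ squares. By Lemma \ref{lem:count}, $hK\leq2\lambda^2nr$. The projection of $Q$ to $\R$ has $\mu$-mass at most $2k_Q$, so there are at most $ChK$ indices $j$ with $Q_j$ in this class. For these indices, $\E e^{2|\xi_j|}\leq CK$ by \eqref{xi}. For the squares of the class, $\E e^{2|\chi_Q|}\leq2e^{2v(z_Q,i)}\leq Cr^{-2}$ by \eqref{expmom}. By Markov's inequality, outside an event of probability $\bigO(\lambda^{-1}\log^2n)$ we have in every class
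\begin{align*}
\sum_je^{2|\xi_j|}\leq\lambda hK^2,\qquad\sum_Qe^{2|\chi_Q|}\leq\lambda hr^{-2}.
\end{align*}
Multiplying these bounds, we get $e^{|\xi_j|+|\chi_{Q_j}|}\leq\lambda hK/r\leq2\lambda^3n$ for all $j$. Therefore $\|u\|\leq(1+3\tau+4\sqrt\tau+o(1))\log n$ with probability $1-o(1)$. Since $\tau$ is arbitrarily small, the upper bound follows.
\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{rig1}]
We first find a large regular rectangle. Divide $[-R,R]$ into intervals $I$ of equal length $r\in[\frac12\lambda^{-3},\lambda^{-3}]$. By Lemma \ref{lem:growth}, $\mu(I)\leq Cnr$ for each of them. So, by (iii), at least $c\lambda^3$ of them have $\mu(I)\geq cnr$. For these intervals, $m(x+ir)\geq2c_0n$ for all $x\in I$, with $c_0=c_0(\kappa,R)>0$.

A singular point with $m\geq c_0n$ lies in a marked square $Q$ for which $k_Q$ is at least $cn$ times the side of $Q$. By Lemma \ref{lem:count}, there are at most $C\lambda^2\log n$ such squares. Hence one of the above intervals $I$ has no singular point with $m\geq c_0n$ above it at heights up to $r$. Now descend from $x+ir$, $x\in I$, to the height $\lambda^3/n$. As long as $m\geq c_0n$, we have $k\geq\lambda^2$ and the point is regular, so that $m\geq(2-o(1))c_0n$ by \eqref{slow}. By continuity, the whole rectangle $\cD=\{x+i\eta:x\in I,\ \lambda^3/n\leq\eta\leq r\}$ is regular.

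Fix an integer $P>3/\tau$, and define
\begin{align*}
y_0=\frac r\lambda,\qquad\ell=\log\frac{ny_0}{\lambda^3}=(1-7\tau)\log n+\bigO(1),\qquad\ell_p=\frac{p\ell}{P},\qquad y_p=y_0e^{-\ell_p},\quad 0\leq p\leq P.
\end{align*}
Let $\Gamma$ be a maximal grid in $I$ of spacing $y_P=\lambda^3/n$, and let $u_p(x)=u(x+iy_p)-u(x+iy_0)$. By \eqref{laplace}, the joint exponential moments used below agree, up to factors $1+o(1)$, with those of the increments of a Gaussian field with covariance $-\frac12\log|z-\bar w|$. Note that $|z-\bar w|$ is comparable to $\max(|\re(z-w)|,\im z,\im w)$. So, for $a\leq b$ and $a'\leq b'$, the Gaussian covariance corresponding to $u(x+ia)-u(x+ib)$ and $u(x'+ia')-u(x'+ib')$ is
\begin{align}\label{gcov}
\frac12\log_+\frac{\min(b,b')}{\max(a,a',|x-x'|)}+\bigO(1).
\end{align}
It is $o(1)$ if $b,b'\leq y_0$ and $|x-x'|\geq\sqrt\lambda\,y_0$. Put
\begin{align*}
e(x)=\frac{e^{2u_P(x)}}{\E e^{2u_P(x)}},\qquad\mathcal{A}(x)=\bigcap_{p=1}^P\Big\{|u_p(x)-\ell_p|\leq\frac{\ell}{P}\Big\},\qquad\mathcal{Z}=\frac{1}{|\Gamma|}\sum_{x\in\Gamma}e(x)1_{\mathcal{A}(x)}.
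\end{align*}
By \eqref{gcov}, $\E[e(x)e^{\pm(u_p(x)-\ell_p)/P}]\leq Ce^{\ell/(4P^2)}$. Markov's inequality then gives $\E[e(x)1_{\mathcal{A}(x)^c}]\leq CPe^{-3\ell/(4P^2)}$, so $\E\mathcal{Z}\to1$.

We turn to $\E\mathcal{Z}^2$. If $|x-x'|\geq\sqrt\lambda\,y_0$, then $\E[e(x)e(x')]=1+o(1)$. The pairs with $y_0\leq|x-x'|<\sqrt\lambda\,y_0$ have $\E[e(x)e(x')]\leq C$ and form a proportion $o(1)$ of all pairs. For any other pair, choose $p$ with $y_p\leq|x-x'|<y_{p-1}$, or $p=P$ if $x=x'$. On $\mathcal{A}(x')$ we have $u_p(x')\leq\ell_p+\ell/P$. Hence, by \eqref{gcov},
\begin{align*}
\E\big[e(x)e(x')1_{\mathcal{A}(x')}\big]\leq Ce^{2\ell_p+2\ell/P-\ell}\;\E\big[e(x)e^{2(u_P(x')-u_p(x'))}\big]\leq Ce^{\ell_p+2\ell/P}.
\end{align*}
The proportion of pairs with a given $p$ is at most $Cy_{p-1}/r=C\lambda^{-1}e^{-\ell_p+\ell/P}$. Their total contribution to $\E\mathcal{Z}^2$ is thus at most $CP\lambda^{-1}n^{3/P}=o(1)$. It follows that $\PP(\mathcal{Z}>0)\geq(\E\mathcal{Z})^2/\E\mathcal{Z}^2\to1$. So, with probability $1-o(1)$, some $x\in\Gamma$ has $u_P(x)\geq(1-\frac1P)\ell$.

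Finally, $|\Gamma|\leq n$ and $v(x+iy_0,i)\leq5\tau\log n$. By \eqref{tail} and \eqref{top}, $\max_{x\in\Gamma}|u(x+iy_0)|\leq5\sqrt\tau\log n$ with probability $1-o(1)$. Since $u$ is the Poisson integral of its boundary values, we conclude that $\sup_\R u\geq(1-8\tau-5\sqrt\tau)\log n$ with probability $1-o(1)$. The same argument applies to $-u$, and $\tau$ is arbitrarily small.
\end{proof}

\begin{proof}[Proof of \eqref{rig2} and \eqref{clt}]
We have $\sup(N-\mu)=\max_j(j-\mu(x_j))$ and $\sup(\mu-N)=1+\max_j(\mu(x_j)-j)$. So \eqref{rig2} follows from \eqref{rig1}.

For \eqref{clt}, we use the notation of the proof of the upper bound. Call $j\in\{1,\ldots,n-1\}$ \emph{typical} if $\im z_j''\geq\lambda^{-3}$. Each marked square $Q$ equals $Q_j$ for at most $Ck_Q$ indices. By Lemma \ref{lem:count}, at most $Cn/\lambda$ indices are not typical. For typical $j$, we have $cn\lambda^{-6}\leq k(z_j'')\leq n$ by \eqref{growth}. By \eqref{xi}, the Kolmogorov distance between the law of $\sqrt2\,\xi_j/\sqrt{\log n}$ and $\mathcal{N}(0,1)$ is then at most $C\tau+o(1)$, uniformly in $j$.

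Moreover, $v(z_j^\pm,z_j')$ and $v(z_j'',i)$ are at most $4\tau\log n$. So $\E|u(z_j^\pm)-\xi_j|\leq C\sqrt{\tau\log n}$, by \eqref{tail} and \eqref{top}. Since $\|u\|\leq2\log n$ with probability $1-o(1)$, \eqref{sandwich} shows that the law of $\sqrt2\,u(\gamma_j)/\sqrt{\log n}$ is within Kolmogorov distance $C\tau^{1/4}+o(1)$ of $\mathcal{N}(0,1)$.

To pass to the points we argue as in \cite{Gus}, using
\begin{align*}
\{\mu(x_j)\leq l\}=\{N(\gamma_l)\geq j\}=\{u(\gamma_l)\geq\pi(j-l)\}.
\end{align*}
It follows that the same bound holds for the left-hand side of \eqref{clt}, provided that all integers $l$ with $|l-j|\leq\log n$ are typical. This excludes only $o(n)$ values of $j$. Letting $\tau\to0$ sufficiently slowly with $n$, we obtain the sets $J_n$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of \eqref{rig1}--\eqref{clt} for the models {\rm (a)} and {\rm (b)}]
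We show that both eigenvalue distributions are within total variation distance $\bigO(e^{-n})$ of ensembles that satisfy the assumptions of Theorem \ref{thm:general}. This is enough, since such a change moves $\mu$ by $\bigO(ne^{-n})$.

In (a), let $a=\sup_n\|A_n\|$. The eigenvalue density is proportional to
\begin{align}\label{density}
\Delta(x)^2e^{-n\sum_jV(x_j)+\Psi(x)},\qquad\Psi(x)=\log\int e^{n\sum_jx_jB_{jj}}\,d\omega(B),
\end{align}
where $\omega$ is the uniform measure on the unitary orbit of $A_n$. As $\omega$ is supported on $\{\|B\|\leq a\}$, the function $\Psi$ is smooth and convex, has bounded second derivatives, and satisfies $|\partial_j\Psi|\leq na$. By the Harish-Chandra--Itzykson--Zuber formula, \eqref{density} is a polynomial ensemble. The $f_l$ are the functions $x^pe^{-n(V(x)-sx)}$, where $s$ is an eigenvalue of $A_n$ and the integer $p\geq0$ is less than its multiplicity \cite{BK1}.

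Next we confine the eigenvalues. Fix all of them but one. To bound the normalization of the conditional density from below, restrict the integral to $[-1,1]$ and apply Jensen's inequality. Since $\frac12\int_{-1}^1\log|t-y|\,dt\geq\log(1+|y|)-C$ and $|x-y|\leq(1+|x|)(1+|y|)$, the conditional density at $x$ is at most
\begin{align}\label{confine}
\exp\Big(n\big[C+\max_{[-1,1]}V+2\log(1+|x|)+a(1+|x|)-V(x)\big]\Big),
\end{align}
with an absolute constant $C$. Choose $b\geq0$ such that $V(x)\geq(a+1)|x|-b$ on $\R$ and $V\leq b$ on $[-1,1]$. By \eqref{confine}, there is $R=R(a,b)\geq1$ such that all eigenvalues lie in $[-R,R]$ with probability $1-\bigO(e^{-n})$.

Let $\varphi\in C_c^\infty(\R)$ satisfy $0\leq\varphi\leq1$ and $\varphi=1$ on $[-R,R]$. The potential $\widetilde V=\varphi V+(1-\varphi)(x^2+(a+1)^2)$ obeys the same two bounds as $V$, so its eigenvalues are confined in the same way. The two models have the same law conditionally on confinement. The model with $\widetilde V$ satisfies (i)--(iii) with $\kappa=\max(1,\sup\widetilde V'')$, because $\Psi$ is convex. This settles (a).

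In (b), each matrix follows an external source model conditionally on the other. By \eqref{confine}, with probability $1-\bigO(e^{-n})$ we have both $\|M\|\leq\|B\|/c_1+C'$ and $\|B\|\leq\|M\|/c_2+C'$, where $C'$ depends only on $V,W,c_1,c_2$. Since $c_1c_2>1$, this gives $\|B\|\leq a$ for a constant $a$. Conditionally on $\{\|B\|\leq a\}$, the eigenvalues of $M$ have the density \eqref{density} with $d\omega=1_{\{\|B\|\leq a\}}e^{-n\Tr W(B)}dB$. By the Harish-Chandra--Itzykson--Zuber formula and Andr\'eief's identity, this is a polynomial ensemble with
\begin{align*}
f_l(x)=e^{-nV(x)}\int_{-a}^ay^{l-1}e^{n(xy-W(y))}dy.
\end{align*}
We now replace $V$ by $\widetilde V$ exactly as in (a).
\end{proof}

\begin{proof}[Proof of \eqref{centering}]
Let $M_t=A_n+H_t$, where $H_t$ is a Hermitian Brownian motion whose entries have variance $t/n$. Then $M_1$ has the law (a) with $V(x)=x^2/2$, and the eigenvalues of $M_t$ form a polynomial ensemble for each $t>0$. Let $\sigma_t$ be the free convolution of the empirical spectral measure of $A_n$ with the semicircle law of variance $t$. With $G_t(z)=\Tr(z-M_t)^{-1}$, define
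\begin{align*}
& g_t=\E G_t,\qquad\hat g_t(z)=n\int\frac{d\sigma_t(y)}{z-y},\qquad\delta_t=g_t-\hat g_t,\qquad c_t=\E(G_t-g_t)^2,\\
& D_t(z)=\E\Tr\log(z-M_t)-n\int\log(z-y)\,d\sigma_t(y).
\end{align*}
By \eqref{var} and Cauchy's estimate, $|c_t|\leq\frac{1}{4\eta^2}$ and $|c_t'|\leq2\eta^{-3}$ at height $\eta$. It\^o's formula and the Burgers equation $\partial_t\hat g_t=-\hat g_t\hat g_t'/n$ give $\partial_tD_t=-\frac{1}{2n}(g_t^2-\hat g_t^2+c_t)$. Also $D_t'=\delta_t$ and $D_0=0$.

Fix $z\in\HH$ with $\hat k(z):=-\im z\,\im\hat g_1(z)\geq1$. Put $z_t=z-(1-t)\hat g_1(z)/n$, $\eta_t=\im z_t$ and $\hat m=-\im\hat g_1(z)$. By subordination \cite{Biane}, $\hat g_t(z_t)=\hat g_1(z)$ for $0\leq t\leq1$. Hence
\begin{align*}
\frac{d}{dt}D_t(z_t)=-\frac{\delta_t^2+c_t}{2n},\qquad\frac{d}{dt}\delta_t(z_t)=-\frac{\delta_tg_t'}{n}-\frac{c_t'}{2n},\qquad\frac{d\eta_t}{dt}=-\frac{\hat m}{n}.
\end{align*}
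Since $|g_t'|\leq|\im g_t|/\eta_t\leq(\hat m+|\delta_t|)/\eta_t$, the function $w_t=\eta_t|\delta_t(z_t)|$ satisfies, for almost every $t$,
\begin{align*}
\frac{dw_t}{dt}\leq\frac{1+w_t^2}{n\eta_t^2},\qquad\mbox{while}\qquad\int_0^1\frac{dt}{n\eta_t^2}\leq\frac{1}{\hat k(z)}\leq1.
\end{align*}
As $w_0=0$, we get $w_t\leq\tan1$, and then $|D_1(z)|\leq\frac12(\tan^21+\frac14)\leq2$.

The function $-\im D_1$ is the Poisson integral of $\hat u=\pi(\mu-nF_n)$, and Lemma \ref{lem:real} holds, with the same proof, with $(N,\mu)$ replaced by $(\mu,nF_n)$. Let $K_0$ be a large absolute constant. We may assume $n>K_0$. Given $x$, take $T=4$ and choose $s$ with $\hat k(x+is)=K_0$. By Harnack's inequality, $\hat k(z^\pm)\geq1$. The lemma gives $|\hat u(x)|\leq2+5\pi K_0+\frac12\|\hat u\|$, and \eqref{centering} follows by taking the supremum over $x$.
\end{proof}

\begin{thebibliography}{99}
\small

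\bibitem{ASW} G. Akemann, E. Strahov and T.R. W\"urfel, Averages of products and ratios of characteristic polynomials in polynomial ensembles, \emph{Ann. Henri Poincar\'e} \textbf{21} (2020), arXiv:2003.08128.

\bibitem{ABB} L.-P. Arguin, D. Belius and P. Bourgade, Maximum of the characteristic polynomial of random unitary matrices, \emph{Comm. Math. Phys.} \textbf{349} (2017).

\bibitem{Biane} P. Biane, On the free convolution with a semi-circular distribution, \emph{Indiana Univ. Math. J.} \textbf{46} (1997).

\bibitem{BDK} P. Bleher, S. Delvaux and A.B.J. Kuijlaars, Random matrix model with external source and a constrained vector equilibrium problem, \emph{Comm. Pure Appl. Math.} \textbf{64} (2011).

\bibitem{BK1} P. Bleher and A.B.J. Kuijlaars, Random matrices with external source and multiple orthogonal polynomials, \emph{Int. Math. Res. Not.} (2004).

\bibitem{BK3} P. Bleher and A.B.J. Kuijlaars, Large $n$ limit of Gaussian random matrices with external source, part III: double scaling limit, \emph{Comm. Math. Phys.} \textbf{270} (2007).

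\bibitem{BOS} A. Borodin, G. Olshanski and E. Strahov, Giambelli compatible point processes, \emph{Adv. in Appl. Math.} \textbf{37} (2006).

\bibitem{BLZ} P. Bourgade, P. Lopatto and O. Zeitouni, Optimal rigidity and maximum of the characteristic polynomial of Wigner matrices, arXiv:2312.13335.

\bibitem{BD} J. Breuer and M. Duits, The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles, \emph{Adv. Math.} \textbf{265} (2014).

\bibitem{BH} E. Br\'ezin and S. Hikami, Universal singularity at the closure of a gap in a random matrix theory, \emph{Phys. Rev. E} \textbf{57} (1998).

\bibitem{Ch} C. Charlier, Upper bounds for the maximum deviation of the Pearcey process, arXiv:2009.13225.

\bibitem{ChCl} C. Charlier and T. Claeys, Global rigidity and exponential moments for soft and hard edge point processes, arXiv:2002.03833.

\bibitem{CMN} R. Chhaibi, T. Madaule and J. Najnudel, On the maximum of the C$\beta$E field, \emph{Duke Math. J.} \textbf{167} (2018).

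\bibitem{CFLW} T. Claeys, B. Fahs, G. Lambert and C. Webb, How much can the eigenvalues of a random Hermitian matrix fluctuate?, \emph{Duke Math. J.} \textbf{170} (2021), arXiv:1906.01561.

\bibitem{DXZ} D. Dai, S.-X. Xu and L. Zhang, On the deformed Pearcey determinant, arXiv:2007.12691.

\bibitem{DFK} M. Duits, B. Fahs and R. Kozhan, Global fluctuations for multiple orthogonal polynomial ensembles, arXiv:1912.04599.

\bibitem{DKM} M. Duits, A.B.J. Kuijlaars and M.Y. Mo, The Hermitian two matrix model with an even quartic potential, \emph{Mem. Amer. Math. Soc.} \textbf{217} (2012).

\bibitem{EKS} L. Erd\H{o}s, T. Kr\"uger and D. Schr\"oder, Cusp universality for random matrices I: local law and the complex Hermitian case, arXiv:1809.03971.

\bibitem{Gus} J. Gustavsson, Gaussian fluctuations of eigenvalues in the GUE, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{41} (2005).

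\bibitem{Hardy} A. Hardy, Polynomial ensembles and recurrence coefficients, arXiv:1709.01287.

\bibitem{HL} J. Huang and B. Landon, Local law and mesoscopic fluctuations of Dyson Brownian motion for general $\beta$ and potential, arXiv:1612.06306.

\bibitem{Joh88} K. Johansson, On Szeg\H{o}'s asymptotic formula for Toeplitz determinants and generalizations, \emph{Bull. Sci. Math.} \textbf{112} (1988).

\bibitem{Joh98} K. Johansson, On fluctuations of eigenvalues of random Hermitian matrices, \emph{Duke Math. J.} \textbf{91} (1998).

\bibitem{KS} A.B.J. Kuijlaars and D. Stivigny, Singular values of products of random matrices and polynomial ensembles, \emph{Random Matrices Theory Appl.} \textbf{3} (2014).

\bibitem{LLW} G. Lambert, M. Ledoux and C. Webb, Quantitative normal approximation of linear statistics of $\beta$-ensembles, \emph{Ann. Probab.} \textbf{47} (2019).

\bibitem{LSX} Y. Li, K. Schnelli and Y. Xu, Central limit theorem for mesoscopic eigenvalue statistics of deformed Wigner matrices and sample covariance matrices, arXiv:1909.12821.

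\bibitem{LY} C. Lu and X. Yue, On the eigenvalue rigidity of the Laguerre unitary ensemble, arXiv:2607.11547.

\end{thebibliography}

\end{document}
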